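# The Price of Identifiable Sparse Autoencoders: Approximate RIP Forces the Error Rate of PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are known to be near-identifiable when they reconstruct sufficiently diverse data well and satisfy an approximate restricted isometry property (aRIP) on pairs of observed supports. We show that on curved data these two hypotheses work against each other, and we determine the cost up to logarithms. On $d$-dimensional $C^s$ manifolds, an SAE of width $K$ that is perfectly conditioned on each *single* support reaches error $O(K^{-s/d})$ at constant sparsity. Under aRIP at any fixed level $\delta<1$, the optimal worst-case error is $\tilde\Theta(k^{-s/d})$, where $k$ is the *sparsity*, even with unlimited width and an arbitrary encoder. This is the rate of PCA with $k$ components. The cause is a rigidity inequality with optimal exponent: aRIP patches that approximate a curve must also approximate its derivative. It also implies that on every polynomial image of a Gaussian, an accurate aRIP autoencoder has a single patch that approximates the whole distribution.

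## 1 Introduction

A sparse autoencoder writes a representation as a combination of $k$ atoms chosen from a dictionary of $K\gg k$. Each choice of atoms spans a linear patch, and the patches together can follow a curved data manifold. Adding atoms supplies more patches, so reconstruction improves while each input keeps a short description. This is the advantage of an SAE over principal component analysis (PCA), which has one patch.

To interpret the atoms, one would like independent training runs to agree on them. Nelson, Karaletsos and Locatello (2026, Theorem 3.6) prove that they do, under richness and diversity assumptions, if the reconstruction error is small and the dictionary is a near-isometry on the union of any two observed supports. They call the latter condition aRIP. Their bounds are proportional to the reconstruction error, and they picture the result as a nonlinear manifold covered by well-separated patches. They suggest optimization and limited capacity as explanations for the instability that remains on real activations.

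We ask how small the error in this theorem can be made if optimization is perfect and capacity is free. In the worst case it is essentially the error of PCA. Our results hold for every level $\delta<1$, every width and every encoder:

- **Patches must osculate.** If aRIP patches approximate a manifold, they approximate its derivatives of every fixed order (Theorem 3.2). On polynomial images of Gaussians, one patch then approximates all the data (Theorem 3.3).
- **Sparse data can require nearly dense codes.** There is an exactly 2-sparse distribution on the unit sphere of $\mathbb R^m$ on which aRIP forces error $1/\mathrm{polylog}(m)$ until the sparsity reaches $m/\mathrm{polylog}(m)$ (Theorem 3.4).
- **Sparsity replaces width in the scaling law.** The minimax error under aRIP on $d$-dimensional $C^s$ manifolds is $k^{-s/d}$ up to logarithms (Theorem 3.5).

## 2 Related Work

The restricted isometry property is due to Candès and Tao (2005). Uniqueness of dictionaries was studied by Hillar and Sommer (2015). Garfinkle and Hillar (2019) proved stability from a lower singular value bound on pairwise unions of prescribed supports, a precursor of aRIP. These works and Nelson et al. (2026) assume that an accurate, well-conditioned sparse model exists. We bound the accuracy that such a model can have, and we know of no earlier bound of this kind under aRIP.

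A second line of work studies SAEs on manifolds. Michaud et al. (2025) model how tiling a feature manifold affects scaling in width, and Zaher et al. (2026) relate measured loss floors to curvature. Bhalla et al. (2026) distinguish *tiling* a manifold from *capturing* it in the span of one group of atoms. Their capture theorem assumes that such a group is already in the dictionary and that the coherence is below $1/(2k-1)$. Theorem 3.3 derives the existence of the group from reconstruction error and aRIP.

The closest lower bounds concern $k$-term approximation in the best orthonormal basis (Kashin, 1985) or Riesz basis (Dahlke et al., 2006). They locate a cube or ball of dimension proportional to $k$ in the class. A $d$-dimensional manifold of bounded size can pass through the vertices of such a cube only at a scale exponentially small in $k$. Kashin (2001; 2002) also studied a one-parameter family, the indicators of intervals, where the lower bound is again exponentially small. Our bound is polynomial, matches linear approximation up to logarithms, and allows overcomplete dictionaries. To our knowledge it is new even for orthonormal bases.

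We borrow several tools. The rigidity inequality quantifies the classical fact that a Lipschitz function has zero derivative almost everywhere on its zero set. Its proof uses Hardy's inequality and a sum over scales, as in quantitative differentiation (Dorronsoro, 1985). Theorem 3.3 uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Theorem 3.4 uses the fast Walsh–Hadamard factorization and an estimate of Rudelson and Vershynin (2006).

## 3 Conditioning Versus Reconstruction

This section defines the best error compatible with aRIP and states our bounds on it. Proofs are in Appendix A.

**Sparse autoencoding.** Let $\mathbf x\sim P$ take values in $\mathbb R^N$. A $k$-sparse SAE consists of a dictionary $D\in\mathbb R^{N\times K}$, a bias $\mathbf b$, and a measurable encoder $\mathbf f$ whose support $S(\mathbf x)=\operatorname{supp}\mathbf f(\mathbf x)$ has at most $k$ elements. Its error is
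$$\epsilon=\big(\mathbb E\|\mathbf x-D\mathbf f(\mathbf x)-\mathbf b\|^2\big)^{1/2}.$$
A lower bound on this quantity also bounds the almost sure error used by Nelson et al. We write $\mathcal U_S=\operatorname{span}(D_S)$, call $\mathbf b+\mathcal U_S$ a *patch*, and let $Q_S$ be the orthogonal projector onto $\mathcal U_S^\perp$.

**Linear autoencoding.** We write $\mathrm{PCA}_k(P)$ for the least root mean squared distance from $\mathbf x$ to an affine subspace of dimension at most $k$.

### 3.1 Toward a width-free benchmark

**Definition 3.1 (Approximate RIP; Nelson et al., 2026).** An SAE satisfies *aRIP at level* $\delta\in[0,1)$ if $S(\mathbf x)$ almost surely belongs to a family $\mathcal S$ of sets of size at most $k$ such that
$$(1-\delta)\|\mathbf z\|^2\le\|D\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2\quad\text{whenever }\operatorname{supp}\mathbf z\subseteq S\cup T,\ \ S,T\in\mathcal S.\tag{1}$$

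Let $\mathcal E_{k,\delta}(P)$ be the infimum of $\epsilon$ over all $k$-sparse SAEs that satisfy aRIP at level $\delta$. Intuitively, it is the error that remains after width, encoder design and training have done all they can. We do not require unit-norm atoms, which only strengthens the lower bounds. PCA is an SAE with an orthonormal dictionary, so
$$\mathcal E_{k,\delta}(P)\le\mathrm{PCA}_k(P).$$
The question is how much smaller the left side can be.

### 3.2 Patch geometry

A *random loop* is a random $2\pi$-periodic curve $\gamma$ in $\mathbb R^N$. Throughout, $t$ is uniform on $[0,2\pi)$ and independent of the loop, and $\|g\|_*=(\mathbb E\|g(t)\|^2)^{1/2}$ averages over both.

**Theorem 3.2 (Osculation).** *For each $\delta<1$ there is a constant $1\le C_\delta\le e^{O(1/(1-\delta))}$ with the following property. Let $\gamma$ be a random $C^{j+1}$ loop with $\gamma(t)\sim P$, and let $A>0$ satisfy $\|\gamma^{(i)}\|_*\le A$ for $1\le i\le j+1$. Every SAE with error $\epsilon$ on $P$ and aRIP at level $\delta$ satisfies*
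$$\theta_i:=\big\|Q_{S(\gamma(t))}\,\gamma^{(i)}(t)\big\|_*\le C_\delta^{1/2}A\,(\epsilon/A)^{3^{-i}},\qquad 1\le i\le j.$$

Intuitively, the patch that reconstructs a point must nearly contain the velocity, the acceleration and the higher derivatives there. Each new direction takes up part of the sparsity budget. The constant does not depend on $k$, $K$ or $N$, and the exponent $1/3$ for $i=1$ is optimal (Section 4).

Pairs of supports are essential. A circle can be tiled arbitrarily well by single unit atoms, each a perfectly conditioned support, although every patch is almost orthogonal to the velocity.

When finitely many derivatives determine the manifold, osculation becomes a global constraint.

**Theorem 3.3 (Collapse to one patch).** *Let $P$ be the law of $\Phi(\mathbf g)$, where $\mathbf g$ is a standard Gaussian vector of any dimension and $\Phi$ is a polynomial map of degree at most $p$. Normalize so that $\mathbb E\|\mathbf x-\mathbb E\mathbf x\|^2=1$. If an SAE has error $\epsilon\le1$ and aRIP at level $\delta$, then for independent $\mathbf x,\mathbf x'\sim P$,*
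$$\Big(\mathbb E\operatorname{dist}\big(\mathbf x',\,\mathbf b+\mathcal U_{S(\mathbf x)}\big)^2\Big)^{1/2}\le C_{p,\delta}\,\epsilon^{9^{-p}}.$$
*Consequently, for a constant $c_{p,\delta}>0$ and every $k$,*
$$c_{p,\delta}\,\mathrm{PCA}_k(P)^{9^p}\le\mathcal E_{k,\delta}(P)\le\mathrm{PCA}_k(P).$$

Thus the atoms selected for one input also reconstruct an unrelated input. For every distribution in this class, an aRIP autoencoder is accurate only if PCA with the same $k$ is accurate.

### 3.3 Sparse data

The next result applies to data that is already exactly sparse. Osculation forces each of many circles into a single patch, and we arrange the circles so that these patches cannot be consistent with one another.

**Theorem 3.4 (Error floor on 2-sparse data).** *There is an absolute constant $c_0>0$ such that for each power of two $m\ge4$ there is a distribution $P_m$, a uniform mixture of $m\log_2m$ great circles of the unit sphere in $\mathbb R^m$, with the following properties.*

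1. *A 2-sparse SAE of width $m\log_2m$, whose observed supports are each orthonormal, reconstructs $P_m$ exactly.*
2. *For every $\delta<1$ and $1\le k\le c_0m/\log^4m$,*
$$\mathcal E_{k,\delta}(P_m)\ge c_\delta\,(\log m)^{-9},$$
*where $c_\delta>0$ depends only on $\delta$. This remains true when $\mathbb R^m$ is a subspace of a larger $\mathbb R^N$.*
3. *For the same $k$, suppose that an SAE with $\mathbf b=0$ has aRIP at level $\delta<1/2$ and error at most $\epsilon$ almost surely. Then*
$$\epsilon\ge\frac{\sqrt{1-2\delta}}{17\log_2m}.$$

The range of $k$ is optimal up to logarithms, since $k=m$ gives zero error.

For data in the unit ball, the small-error assumption (A3) of Nelson et al. implies $\epsilon\le1/(12\sqrt k)$, because their diversity constant $\zeta$ is at most $2/\sqrt{1-\delta}$. On $P_m$, that assumption therefore contradicts aRIP at level $\delta$ for all $k$ between $O_\delta(\log^{18}m)$ and $c_0m/\log^4m$. No improvement of their analysis can remove this conflict unless it tolerates errors as large as the floor in part 2.

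### 3.4 Smooth manifolds

Fix integers $s,d\ge1$. Let $\mathcal P_{s,d}$ consist of the laws of $\Phi(\mathbf y)$, where $\mathbf y$ is uniform on $[0,1]^d$ and $\Phi$ is a smooth embedding into some $\mathbb R^N$ with $\|\partial^\beta\Phi\|\le1$ everywhere for all $|\beta|\le s$. Put $k_0=\binom{s-1+d}{d}$.

**Theorem 3.5 (Scaling law).** *There are constants $C=C(s,d)$ and $c=c(s,d,\delta)>0$ such that the following hold.*

1. ***Isometry on single supports.*** *For $K\ge k_0$, every $P\in\mathcal P_{s,d}$ has a $k_0$-sparse SAE of width at most $K$ whose observed supports are each orthonormal and whose error is at most $CK^{-s/d}$.*
2. ***Near-isometry on pairs of supports.*** *For every $\delta<1$ and $k\ge2$,*
$$\frac{c\,k^{-s/d}}{(\log k)^{9+5s/d}}\ \le\ \sup_{P\in\mathcal P_{s,d}}\mathcal E_{k,\delta}(P)\ \le\ \sup_{P\in\mathcal P_{s,d}}\mathrm{PCA}_k(P)\ \le\ C\,k^{-s/d}.$$

The upper bounds are standard piecewise polynomial approximation. The lower bound is the new statement. Intuitively, passing from one support to two replaces the number of available atoms by the number of active atoms in the worst-case rate.

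## 4 Examples

Three examples show what the theorems do and do not leave room for.

**The exponent $1/3$ is optimal.** For $m\ge2$, consider the unit circle
$$\gamma(t)=\sqrt{2/m}\,\big(\cos(t-\pi a/m)\big)_{a=1}^m,$$
all of whose derivatives have norm one. Take $D=I_m$, so that $\delta=0$, and keep the $k=m-1$ coordinates of largest magnitude. This is an AbsTopK autoencoder. The angle of the discarded coordinate is within $\pi/(2m)$ of $\pi/2$ modulo $\pi$. Hence
$$\epsilon\le\sqrt{2/m}\,\frac{\pi}{2m}\le3m^{-3/2},\qquad\theta_1\ge\sqrt{2/m}\,\cos\frac{\pi}{2m}\ge m^{-1/2}.$$
So $\theta_1\ge(\epsilon/3)^{1/3}$ while $\epsilon\to0$.

**A constant floor on a quadratic manifold.** Let $\mathbf x=\mathbf u\mathbf v^\top/n$ for independent standard Gaussians $\mathbf u,\mathbf v\in\mathbb R^n$. The data lies on a manifold of dimension $2n-1$. Its covariance is $I/n^2$, so $\mathrm{PCA}_k(P)^2=1-k/n^2$. By Theorem 3.3, every aRIP autoencoder with $k\le n^2/2$ has error at least a positive constant depending only on $\delta$. Small error requires sparsity quadratic in the intrinsic dimension, at any width.

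**The floor persists on identifiable data.** One might suspect that $P_m$ is hard only because it has no identifiable dictionary. A small perturbation rules this out.

**Proposition 4.1.** *Fix $\delta<1$ and let $\epsilon_0=c_\delta(\log m)^{-9}\le1$ be the floor in Theorem 3.4. There is a distribution $\tilde P_m$ in the unit ball on which a 2-sparse AbsTopK autoencoder satisfies all the assumptions of the identifiability theorem of Nelson et al., with zero error and aRIP level $1-\epsilon_0^2/16$. Nevertheless, $\mathcal E_{k,\delta}(\tilde P_m)\ge\epsilon_0/3$ for all $1\le k\le c_0m/\log^4m$.*

Improving the conditioning by a polylogarithmic factor thus raises the sparsity needed for accurate reconstruction from 2 to nearly $m$.

## 5 Discussion

An identifiability theorem is useful on the distributions for which some model satisfies its hypotheses. We have shown that aRIP restricts those distributions in a way that capacity cannot repair. Condition (1) makes the code vary Lipschitz-continuously with the input, up to the reconstruction error. Atoms must therefore enter the support gradually, and at most scales the entering atoms cannot account for the motion of the input. The atoms already active must account for it, so the patch nearly contains the tangent direction. The same reasoning then applies to the tangent direction itself.

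This constrains any extension of the theory. A guarantee that keeps the benefit of width on all smooth manifolds must let $\delta$ tend to one, or must replace the pairwise condition by one that permits neighbouring patches to meet at small angles.

**Limitations.** The constant $C_\delta$ from our proof is very large, so the general bounds are asymptotic and give no useful number at $k=40$. We do not know the optimal dependence on $\delta$, the optimal logarithmic factors, or the optimal exponent in Theorem 3.3. Theorem 3.5 is a worst-case statement, and its class bounds the derivatives of a parametrization rather than the reach of the manifold. Finally, our results concern condition (1). They do not apply to the weaker, averaged penalty that Nelson et al. use in training.

## A Proofs

**Notation.** Put $L=(1-\delta)^{-1/2}$. For $S\in\mathcal S$, let $F_S:\mathbb R^N\to\mathbb R^K$ be the linear map giving the least-squares code supported in $S$, so that $DF_S=I-Q_S$. For $S,T\in\mathcal S$, condition (1) gives
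$$\|F_S\mathbf x\|\le L\|\mathbf x\|,\qquad\|F_S\mathbf x-F_T\mathbf y\|\le L\big(\|\mathbf x-\mathbf y\|+\|Q_S\mathbf x\|+\|Q_T\mathbf y\|\big),\tag{2}$$
and
$$\|D\mathbf z\|\le\sqrt2\,\|\mathbf z\|\quad\text{if }\operatorname{supp}\mathbf z\subseteq S.\tag{3}$$

Given $(D,\mathbf b,\mathcal S)$, the best encoder projects onto the nearest patch, and (1) passes to subsets of supports. Therefore $\mathcal E_{k,\delta}(P)$ is the infimum, over triples satisfying (1), of the root mean squared distance to $\bigcup_{S\in\mathcal S}(\mathbf b+\mathcal U_S)$. Three properties follow.

- **Scaling.** Multiplying the data by $\lambda>0$ multiplies $\mathcal E_{k,\delta}$ by $\lambda$.
- **Mixing.** The value of $\mathcal E_{k,\delta}^2$ on a mixture is at least its average over the components.
- **Perturbation.** Moving each data point by at most $\tau$ changes $\mathcal E_{k,\delta}$ by at most $\tau$.

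### A.1 Osculation

The first lemma concerns the coefficient of one atom along a discretized loop. It bounds the coefficient shortly after the atom has been inactive, summed over many time scales. The constant 24 does not grow with the number of scales.

**Lemma A.1.** *Let $z,v:\mathbb Z/n\mathbb Z\to\mathbb R$, let $z$ vanish on a set $\mathcal Z$, and let $M\ge1$ be an integer. Then*
$$\sum_{\mu=1}^M\frac1{\mu^3}\sum_{j\in\mathcal Z}z_{j+\mu}^2\le24\sum_j(z_{j+1}-z_j-v_j)^2+12M\sum_j\big(|v_{j+1}|+|v_j|\big)|v_{j+1}-v_j|.$$

**Proof.** Assume $\mathcal Z\neq\emptyset$, since otherwise the left side is zero. Consecutive elements $\alpha<\beta$ of the periodic extension of $\mathcal Z$ cut the cycle into gaps $[\alpha,\beta)$. Fix a gap, and put $g=\beta-\alpha$, $R=\min(M,g)$ and $w_j=z_{j+1}-z_j$. Define
$$X=\sum_{j=\alpha}^{\beta-1}(w_j-v_j)^2,\qquad V=\sum_{j=\alpha}^{\beta-1}\big(|v_{j+1}|+|v_j|\big)|v_{j+1}-v_j|.$$

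**Claim.** The terms of the left side with $j+\mu$ in this gap total at most $6\sum_{j=\alpha}^{\alpha+R-1}w_j^2$.

**Proof of claim.** We have $z_\alpha=0$. For $1\le r<g$, the value $z_{\alpha+r}^2$ occurs only for $\mu\ge r$, and at most once for each $\mu$. Its weight is thus zero if $r>M$, and otherwise at most $\sum_{\mu\ge r}\mu^{-3}\le3/(2r^2)$. Since $z_{\alpha+r}=w_\alpha+\dots+w_{\alpha+r-1}$, the claim follows from Hardy's inequality,
$$\sum_{r=1}^R\Big(\frac{a_1+\dots+a_r}{r}\Big)^2\le4\sum_{r=1}^Ra_r^2.$$

**Claim.** $\sum_{j=\alpha}^{\alpha+R-1}v_j^2\le X+MV$.

**Proof of claim.** Let $\bar v$ be the mean of $v$ on the gap. The $w_j$ sum to $z_\beta-z_\alpha=0$ there, so Cauchy–Schwarz gives $g\bar v^2\le X$. The function $\phi(a)=a|a|$ is increasing and satisfies $|\phi(a)-\phi(a')|\le(|a|+|a'|)|a-a'|$. Because $\bar v$ lies between the extreme values of $v$ on the gap, $|\phi(v_j)-\phi(\bar v)|\le V$ for each $j$ in the gap. Hence $v_j^2\le\bar v^2+V$, and we sum $R$ such inequalities.

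As $w_j^2\le2(w_j-v_j)^2+2v_j^2$, the gap contributes at most $12X+12(X+MV)$. Summing over gaps completes the proof. ∎

The second lemma is the rigidity inequality. If the velocity were far from the current patch, newly activated atoms would have to supply it at every time scale, which Lemma A.1 forbids. The supports below are arbitrary functions of time, so the lemma can later be applied to derivatives.

**Lemma A.2.** *Let $(D,\mathcal S)$ satisfy (1). Let $\gamma$ be a random $C^2$ loop with $\|\gamma'\|_*,\|\gamma''\|_*\le A$, and let $S_t\in\mathcal S$ be any jointly measurable, $2\pi$-periodic random choice of supports. Put*
$$\epsilon=\|Q_{S_t}\gamma(t)\|_*,\qquad\theta=\|Q_{S_t}\gamma'(t)\|_*.$$
*Then $\theta^3\le C_\delta A^2\epsilon$, where $C_\delta=1296M^2$ and $M=\lceil e^{2500L^2}\rceil$.*

**Proof.** We may assume that $\theta>0$ and $\epsilon<\infty$, and by scaling that $A=1$. Then $\theta\le1$. The norm $\|\cdot\|_*$ is invariant under shifts of $t$. By Taylor's formula and Minkowski's inequality, for $\tau\ge0$,
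$$\|\gamma'(t+\tau)-\gamma'(t)\|_*\le\tau,\qquad\|\gamma(t+\tau)-\gamma(t)-\tau\gamma'(t)\|_*\le\tau^2/2.\tag{4}$$

Fix an integer $q\ge1$. Put $n=7q^2$ and $h=2\pi/n$, so that $1/(2q^2)\le h\le1/q^2$. Define
$$\sigma=\frac\epsilon h+\frac Mq,\qquad\mathbf z(t)=F_{S_t}\gamma(t),\qquad\mathbf u(t)=F_{S_t}\gamma'(t),\qquad\mathbf v(t)=\frac1q\sum_{i=0}^{q-1}\mathbf u(t+ih).$$
For $1\le\mu\le M$, measure the atoms that enter between times $t$ and $t+\mu h$ by
$$J_\mu=\frac1{\mu h}\Big(\mathbb E\sum_{a\notin S_t}z_a(t+\mu h)^2\Big)^{1/2}.$$

**Claim.** $\theta\le\sqrt2\,J_\mu+2\sigma$ for $1\le\mu\le M$.

**Proof of claim.** Let $\tau=\mu h$, and write $\gamma(t+\tau)=D\mathbf z(t+\tau)+Q_{S_{t+\tau}}\gamma(t+\tau)$. The projector $Q_{S_t}$ annihilates the atoms in $S_t$, so (3) gives
$$\|Q_{S_t}\gamma(t+\tau)\|_*\le\sqrt2\,\tau J_\mu+\epsilon.$$
By (4), $\tau\theta\le\sqrt2\,\tau J_\mu+2\epsilon+\tau^2/2$. Divide by $\tau$ and use $h\le\tau\le M/q$.

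**Claim.** We have $\|\mathbf v\|_*\le L$, and
$$\|\mathbf v(t+h)-\mathbf v(t)\|_*\le\frac{L(2\theta+\sigma)}q,\qquad\Big\|\frac{\mathbf z(t+h)-\mathbf z(t)}h-\mathbf v(t)\Big\|_*\le L(3\theta+2\sigma).$$

**Proof of claim.** By (2), $\|\mathbf u\|_*\le L$, and hence $\|\mathbf v\|_*\le L$. By (2) and (4),
$$\|\mathbf u(t+ih)-\mathbf u(t)\|_*\le L(2\theta+1/q)\qquad(0\le i\le q).$$
The second bound follows because $\mathbf v(t+h)-\mathbf v(t)=(\mathbf u(t+qh)-\mathbf u(t))/q$. Averaging over $i$ also gives $\|\mathbf v-\mathbf u\|_*\le L(2\theta+1/q)$.

Next, $\mathbf z(t)+h\mathbf u(t)=F_{S_t}(\gamma(t)+h\gamma'(t))$ is supported in $S_t$ alone. We may therefore compare it with $\mathbf z(t+h)$ using (2) and (4):
$$\|\mathbf z(t+h)-\mathbf z(t)-h\mathbf u(t)\|_*\le L\big(h^2/2+2\epsilon+h\theta\big).$$
Divide by $h$ and add the bound on $\|\mathbf v-\mathbf u\|_*$. Since $2\epsilon/h+h/2+1/q\le2\sigma$, the third bound follows.

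**Claim.** $\displaystyle\sum_{\mu=1}^M\frac{J_\mu^2}\mu\le24L^2\big[(3\theta+2\sigma)^2+\sigma(2\theta+\sigma)\big]$.

**Proof of claim.** For each atom $a$, each $t$ and each realization, apply Lemma A.1 with
$$z_j=z_a(t+jh)/h,\qquad v_j=v_a(t+jh),\qquad\mathcal Z=\{j:a\notin S_{t+jh}\}.$$
Sum over $a$, take expectations and divide by $n$. By shift invariance, the left side becomes $\sum_\mu J_\mu^2/\mu$. By Cauchy–Schwarz, the right side is at most
$$24\Big\|\frac{\mathbf z(t+h)-\mathbf z(t)}h-\mathbf v(t)\Big\|_*^2+24M\,\|\mathbf v\|_*\,\|\mathbf v(t+h)-\mathbf v(t)\|_*.$$
Now use the previous claim and $M/q\le\sigma$.

Suppose that $\theta>4\sigma$. The first claim gives $J_\mu^2\ge\theta^2/8$ for every $\mu\le M$. The third then gives
$$\frac{\theta^2}8\ln M\le24L^2\Big(\frac{49}4+\frac9{16}\Big)\theta^2<308L^2\theta^2,$$
which contradicts $\ln M\ge2500L^2$. Therefore, for every $q\ge1$,
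$$\theta\le4\sigma\le8q^2\epsilon+4M/q.$$
Choose $q=\lceil8M/\theta\rceil\le9M/\theta$. Then $\theta/2\le648M^2\epsilon/\theta^2$, as required. ∎

**Proof of Theorem 3.2.** Set $S_t=S(\gamma(t))$, modified on a null set so that it always lies in $\mathcal S$. Since $D\mathbf f(\mathbf x)\in\mathcal U_{S(\mathbf x)}$, we have
$$\theta_0:=\|Q_{S_t}(\gamma(t)-\mathbf b)\|_*\le\epsilon.$$
Apply Lemma A.2 to the loops $\gamma-\mathbf b,\gamma',\dots,\gamma^{(j-1)}$, always with the same supports $S_t$. This gives $\theta_{i+1}^3\le C_\delta A^2\theta_i$ for $0\le i<j$. The bound $\theta_i\le C_\delta^{1/2}A(\epsilon/A)^{3^{-i}}$ holds for $i=0$, and follows for $i\le j$ by induction. ∎

### A.2 Collapse

**Proof of Theorem 3.3.** Let $\mathbf g'$ be an independent copy of $\mathbf g$, and set
$$\gamma(t)=\Phi(\mathbf g\cos t+\mathbf g'\sin t).$$
For every fixed $t$, the points $\gamma(t)$ and $\gamma(t+\pi/2)$ are independent with law $P$. Each realization of $\gamma$ is a trigonometric polynomial of degree at most $p$. Parseval's identity therefore gives $\|\gamma^{(i)}\|_*\le p^i\|\gamma-\mathbb E\mathbf x\|_*=p^i$ for $i\ge1$.

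Apply Theorem 3.2 with $j=2p$ and $A=p^{2p+1}$. With $\theta_0$ as in its proof, and using $\epsilon\le1\le A$, we obtain
$$\theta_i\le C_\delta^{1/2}A\,\epsilon^{9^{-p}}\qquad(0\le i\le2p).$$

Let $\sum_{i=0}^{2p}a_i\lambda^i$ be the polynomial that agrees with $e^{\pi\lambda/2}$ at the $2p+1$ points $\lambda=\omega\sqrt{-1}$, $\omega=-p,\dots,p$. Its coefficients are real by conjugate symmetry and depend only on $p$. Checking each frequency shows that
$$\gamma(t+\pi/2)-\mathbf b=\sum_{i=0}^{2p}a_i\,(\gamma-\mathbf b)^{(i)}(t).$$
Applying $Q_{S(\gamma(t))}$ gives
$$\big\|Q_{S(\gamma(t))}\big(\gamma(t+\pi/2)-\mathbf b\big)\big\|_*\le\sum_{i=0}^{2p}|a_i|\,\theta_i\le C_{p,\delta}\,\epsilon^{9^{-p}},$$
which is the first assertion.

By independence, some fixed patch is within this root mean squared distance of the data. Hence $\mathrm{PCA}_k(P)\le C_{p,\delta}\,\epsilon^{9^{-p}}$. Taking $C_{p,\delta}\ge1$, this also holds when $\epsilon>1$, since $\mathrm{PCA}_k(P)\le1$. The infimum over SAEs gives the second assertion. ∎

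### A.3 Sparse data

We use the following special case of Lemma 3.5 of Rudelson and Vershynin (2006). Let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^m$ have entries bounded by 1 in absolute value, let $\xi_i$ be independent uniform signs, and let $2\le r\le m$. Then, for an absolute constant $C$ and in operator norm,
$$\mathbb E\max_{|J|\le r}\Big\|\Big(\sum_i\xi_i\mathbf x_i\mathbf x_i^\top\Big)_{JJ}\Big\|\le C\sqrt r\,\log r\,\log m\ \max_{|J|\le r}\Big\|\Big(\sum_i\mathbf x_i\mathbf x_i^\top\Big)_{JJ}\Big\|^{1/2}.$$

**Construction.** Let $m=2^\nu$ with $\nu\ge2$, and let $H=H_2^{\otimes\nu}$, where $H_2=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Put $U=H\operatorname{diag}(\xi)H$, an orthogonal matrix. Taking $\mathbf x_i=\sqrt m\,H\mathbf e_i$ above gives
$$\mathbb E\max_{|J|\le r}\|U_{JJ}\|\le C\sqrt{r/m}\,\log^2m.$$
Set $r=\lfloor4c_0m/\log^4m\rfloor$, so that the range of $k$ in Theorem 3.4 is $1\le k\le r/4$. If $r<4$, this range is empty and we fix any signs. Otherwise, for a small enough absolute constant $c_0$, we can fix signs such that
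$$\|U_{JJ}\|\le1/2\qquad\text{for all }|J|\le r.\tag{5}$$

The matrix $H$ is the product of $\nu$ commuting factors, each applying $H_2$ to one bit of the coordinate index. Absorbing the signs into one factor, write $U=W_1\cdots W_\ell$ with $\ell=2\nu$, where the bits occur in the order $1,\dots,\nu,1,\dots,\nu$. Each $W_j$ is orthogonal and consists of $2\times2$ blocks with entries $\pm1/\sqrt2$. There is one block for each pair $\{i,i'\}$ of indices that differ only in the bit of $W_j$.

Put $B_0=I$ and $B_j=W_1\cdots W_j$. Each pair of $W_j$ defines a plane
$$E=B_{j-1}\operatorname{span}(\mathbf e_i,\mathbf e_{i'})=B_j\operatorname{span}(\mathbf e_i,\mathbf e_{i'}).$$
These $m/2$ planes form *layer $j$*. They decompose $\mathbb R^m$ orthogonally, and each column of $B_{j-1}$ or $B_j$ lies in one of them. To sample from $P_m$, choose a uniform layer, a uniform plane in that layer, and a uniform point on its unit circle. There are $\ell m/2=m\log_2m$ planes, counted with multiplicity.

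The next lemma says that a linear code cannot be both accurate and sparse at the two ends of this network. Here $I$ also denotes the inclusion $\mathbb R^m\to\mathbb R^N$.

**Lemma A.3.** *Let $(D,\mathcal S)$ satisfy (1) with $1\le k\le r/4$. Suppose that each column of $Z,Z'\in\mathbb R^{K\times m}$ is supported in a member of $\mathcal S$. Then*
$$\|DZ-I\|_F+2\|ZU-Z'\|_F\ge\sqrt{m/2}.$$

**Proof.** Together, $Z$ and $Z'$ have at most $2km$ nonzero entries. Call a row index *heavy* if it holds more than $r$ of them, and *light* otherwise. At most $2km/r\le m/2$ indices are heavy. Split $Z=Z_{\rm heavy}+Z_{\rm light}$ by rows.

At a light index, the rows $\mathbf w$ of $Z$ and $\mathbf w'$ of $Z'$ are supported in a common set $J$ with $|J|\le r$. By (5) and the orthogonality of $U$,
$$\|\mathbf wU-\mathbf w'\|^2\ge\|(\mathbf wU)_{J^c}\|^2\ge\tfrac34\|\mathbf w\|^2.$$
Summing over light rows and applying (3) to each column, we get
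$$\|DZ_{\rm light}\|_F\le\sqrt2\,\|Z_{\rm light}\|_F\le2\|ZU-Z'\|_F.$$
The matrix $DZ_{\rm heavy}$ has a kernel of dimension at least $m/2$, so $\|DZ_{\rm heavy}-I\|_F\ge\sqrt{m/2}$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 3.4.**

*Part 1.* Take $D_0=[B_1,B_3,\dots,B_{\ell-1}]$, of width $m\log_2m$. For odd $j$, each plane in layers $j$ and $j+1$ is spanned by two columns of the orthogonal matrix $B_j$.

*Part 2.* Consider an SAE with aRIP at level $\delta$ and error $\epsilon$. We may assume $\epsilon\le1$. Let $\Pi_E$ be the orthogonal projector onto $E$. For each plane choose $S_E\in\mathcal S$ minimizing $\|Q_{S_E}\Pi_E\|_F$, and let $\eta^2$ be the mean of $\|Q_{S_E}\Pi_E\|_F^2$ over all planes.

**Claim.** $\eta^2\le2C_\delta\,\epsilon^{2/9}$.

**Proof of claim.** Let $\gamma$ traverse the unit circle of a uniformly random plane $E$ at unit speed. Theorem 3.2 applies with $A=1$ and $j=2$. For each $t$, the vectors $\gamma'(t)$ and $\gamma''(t)$ form an orthonormal basis of $E$. Hence
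$$\eta^2\le\mathbb E\|Q_{S(\gamma(t))}\Pi_E\|_F^2=\theta_1^2+\theta_2^2\le2C_\delta\,\epsilon^{2/9}.$$

**Claim.** $\eta\ge1/(5L\ell)$.

**Proof of claim.** For each layer, define a linear code and its error by
$$G_j=\sum_{E\text{ in layer }j}F_{S_E}\Pi_E\in\mathbb R^{K\times m},\qquad\rho_j=\|DG_j-I\|_F.$$
The planes of a layer are orthogonal, so $\rho_j^2=\sum_{E\text{ in layer }j}\|Q_{S_E}\Pi_E\|_F^2$. Thus $\sum_j\rho_j^2=\eta^2\ell m/2$, and Cauchy–Schwarz gives $\sum_j\rho_j\le\ell\eta\sqrt{m/2}$.

For $1\le j<\ell$, a column $\mathbf x$ of $B_j$ lies in a plane $E$ of layer $j$ and a plane $E'$ of layer $j+1$. Therefore $G_j\mathbf x=F_{S_E}\mathbf x$ and $G_{j+1}\mathbf x=F_{S_{E'}}\mathbf x$. By (2),
$$\|(G_j-G_{j+1})\mathbf x\|\le L\big(\|(DG_j-I)\mathbf x\|+\|(DG_{j+1}-I)\mathbf x\|\big).$$
These columns form an orthonormal basis, so $\|G_j-G_{j+1}\|_F\le L(\rho_j+\rho_{j+1})$. Summing over $j$ gives $\|G_1-G_\ell\|_F\le2L\sum_j\rho_j$.

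Set $Z=G_1$ and $Z'=G_\ell U$. The columns of $B_0=I$ lie in planes of layer 1, and those of $B_\ell=U$ lie in planes of layer $\ell$. Each column of $Z$ and $Z'$ is therefore supported in some $S_E$. Since $\|ZU-Z'\|_F=\|G_1-G_\ell\|_F$, Lemma A.3 gives
$$\sqrt{m/2}\le\rho_1+4L\sum_j\rho_j\le5L\ell\eta\sqrt{m/2},$$
which proves the claim.

Together, the two claims give $\epsilon\ge(50C_\delta L^2)^{-9/2}\ell^{-9}$. Nothing in the argument depends on $N$.

*Part 3.* Here a standard comparison of restricted isometry constants replaces osculation.

**Claim.** If $\mathbf w$ is supported in a union of three members of $\mathcal S$, then $\|D\mathbf w\|^2\ge(1-2\delta)\|\mathbf w\|^2$.

**Proof of claim.** Split $\mathbf w=\mathbf w_1+\mathbf w_2+\mathbf w_3$ into disjointly supported parts, each within one member. The quadratic form $\psi(\mathbf w)=\|D\mathbf w\|^2-\|\mathbf w\|^2$ satisfies
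$$\psi(\mathbf w)=\sum_{i<j}\Big[\tfrac34\psi(\mathbf w_i+\mathbf w_j)-\tfrac14\psi(\mathbf w_i-\mathbf w_j)\Big].$$
By (1), $|\psi(\mathbf w)|\le\delta\sum_{i<j}(\|\mathbf w_i\|^2+\|\mathbf w_j\|^2)=2\delta\|\mathbf w\|^2$.

The union of the patches is closed, so every point of every circle is within $\epsilon$ of it. For $0\le j\le\ell$, let $Z_j$ hold the nearest-patch codes of the columns of $B_j$. Each column of $Z_j-Z_{j-1}W_j$ is supported in three members of $\mathcal S$. Moreover,
$$D(Z_j-Z_{j-1}W_j)=(DZ_j-B_j)-(DZ_{j-1}-B_{j-1})W_j$$
has columns of norm at most $(1+\sqrt2)\epsilon$. Applying the claim and telescoping gives
$$\|Z_\ell-Z_0U\|_F\le\frac{(1+\sqrt2)\,\ell\sqrt m\,\epsilon}{\sqrt{1-2\delta}}.$$
Also $\|DZ_0-I\|_F\le\sqrt m\,\epsilon$. Lemma A.3 now yields $1/\sqrt2\le6\ell\epsilon/\sqrt{1-2\delta}$. Part 3 follows because $\ell=2\log_2m$ and $12\sqrt2<17$. ∎

**Proof of Proposition 4.1.** Let $D_0$ be the dictionary from part 1 above, let $K=m\log_2m$, and let $\mathcal S$ consist of the index pairs that span the planes. Put $\tau=\epsilon_0/4$ and
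$$D=\begin{pmatrix}\sqrt{1-\tau^2}\,D_0\\ \tau I_K\end{pmatrix},$$
which has unit columns. Draw $S\in\mathcal S$ uniformly, draw $\mathbf z$ uniformly from the unit disc of $\mathbb R^S$, and let $\tilde P_m$ be the law of $D\mathbf z$.

The encoder divides the last $K$ coordinates by $\tau$ and keeps the two of largest magnitude. It recovers $\mathbf z$ exactly, so the error is zero and the codes are least-squares optimal. The data is bounded, since $\|D\mathbf z\|=\|\mathbf z\|\le1$. The uniform density on each disc gives the diversity assumption.

Consecutive layers use different bits, so $\mathcal S$, viewed as a graph on the atoms, is a disjoint union of 4-cycles. Each atom is therefore the intersection of two supports, and any two distinct atoms lie in disjoint supports. This is the richness assumption.

Each support is orthonormal in $D_0$, so the Gram matrix of $D_0$ on a union of two supports has spectrum in $[0,2]$. That of $D$ has spectrum in $[\tau^2,2-\tau^2]$, which is aRIP at level $1-\tau^2$.

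Finally, $D_0\mathbf z$ is a sample from $P_m$ multiplied by an independent radius of mean square $1/2$. By scaling, mixing and Theorem 3.4, the law of $(D_0\mathbf z,0)\in\mathbb R^{m+K}$ has $\mathcal E_{k,\delta}\ge\epsilon_0/\sqrt2$. Since $\|D\mathbf z-(D_0\mathbf z,0)\|\le\sqrt2\,\tau$, the perturbation property gives
$$\mathcal E_{k,\delta}(\tilde P_m)\ge\epsilon_0/\sqrt2-\sqrt2\,\epsilon_0/4\ge\epsilon_0/3.\qquad∎$$

### A.4 Smooth manifolds

**Proof of Theorem 3.5.**

*Upper bounds.* Let $n=\lfloor(K/k_0)^{1/d}\rfloor$, and divide $[0,1]^d$ into $n^d$ equal cubes. On each cube, a Taylor polynomial of $\Phi$ of degree $s-1$ has error at most $(d/n)^s$. It takes values in the span of its $k_0$ coefficient vectors. Concatenate orthonormal bases of these spans, and encode by projecting onto the nearest span. This proves part 1.

Taking $K=k\ge k_0$, the sum of all these spans has dimension at most $k$, so $\mathrm{PCA}_k(P)\le Ck^{-s/d}$. For $k<k_0$, the same bound follows from $\|\Phi\|\le1$ after enlarging $C$.

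*Lower bound.* We place a small copy of each circle of $P_m$ in its own part of the parameter cube.

Let $m\ge4$ be the least power of two with $k\le c_0m/\log^4m$. Then $m=O(k\log^4k)$, and $P_m$ has $R=m\log_2m=O(k\log^5k)$ planes. Put $n=\lceil R^{1/d}\rceil$, so that $R\le n^d\le2^dR$. Divide $[0,1]^d$ into $n^d$ equal cubes, and assign to each plane $E$ a distinct cube $\mathbf y_E+[0,1/n]^d$.

Fix a smooth function $\chi$, compactly supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. Let $\mathbf a_E,\mathbf a_E'$ be an orthonormal basis of $E$. On the cube of $E$, write $\mathbf w=n(\mathbf y-\mathbf y_E)$ and define
$$\Psi(\mathbf y)=\lambda\,\chi(\mathbf w)\big(\mathbf a_E\cos4\pi w_1+\mathbf a_E'\sin4\pi w_1\big),\qquad\lambda=c_1n^{-s}.$$
Set $\Psi=0$ on the remaining cubes. The map $\Psi$ is smooth. For a small enough $c_1=c_1(s,d)>0$, all its derivatives of order at most $s$ have norm at most $1/2$.

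With probability $2^{-d}R/n^d\ge4^{-d}$, the point $\mathbf y$ lies in an assigned cube with $\mathbf w\in[1/4,3/4]^d$. Conditionally on this event, the plane is uniform and $4\pi w_1$ is uniform over one full period, so $\Psi(\mathbf y)/\lambda\sim P_m$. By mixing, scaling and Theorem 3.4, the law of $(\Psi(\mathbf y),0)\in\mathbb R^{m+d}$ satisfies
$$\mathcal E_{k,\delta}\ge\Delta:=2^{-d}c_1c_\delta\,n^{-s}(\log m)^{-9}.$$

To obtain an embedding, put $\Phi(\mathbf y)=(\Psi(\mathbf y),\tau\mathbf y)$ with $0<\tau\sqrt d\le\min(1/2,\Delta/2)$. Its law $P$ belongs to $\mathcal P_{s,d}$, and the perturbation property gives $\mathcal E_{k,\delta}(P)\ge\Delta/2$. Since $n\le2R^{1/d}$ and $\log m=O(\log k)$,
$$\mathcal E_{k,\delta}(P)\ge c\,(k\log^5k)^{-s/d}(\log k)^{-9}.\qquad∎$$
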